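# A Direct Convergence Proof for Lagrangian Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the convergence theorem for the Lagrangian support vector machine (LSVM) of Mangasarian and Musicant. The theorem concerns a linear or symmetric positive semidefinite kernel, an error weight $\nu>0$ and a step $0<\alpha<2/\nu$. It asserts that the iterates converge linearly, from any starting point, to the unique solution of the dual quadratic program. The original step range and rate are both retained. The iteration is written as a componentwise maximum, one square is expanded to show that it contracts, and a second square is expanded to show that its limit is the solution. No optimality theorem, projection theorem or eigenvalue is used, and existence and uniqueness of the solution come out of the same argument.

## 1. Introduction

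LSVM (Mangasarian and Musicant, 2001) trains a support vector machine by inverting one matrix and repeating a one-line update. Its main theorem (their Algorithm 1) states that this update converges globally and linearly when $0<\alpha<2/\nu$. The original proof, which is the simplest one that we know of, is brief but rests on several general results. It starts from the solution of the dual problem, characterizes it by the Karush-Kuhn-Tucker (KKT) conditions, and converts these into an equation. It then applies the Projection Theorem and an eigenvalue computation. In this work we give a proof that needs none of this preparation.

Two changes are responsible. (i) We start from the iteration instead of the solution. Once the update is written as a maximum, its limit can be compared directly with every feasible point. Hence we need not know in advance that a solution exists, or that a solution must satisfy the KKT conditions. See equations (7), (11) and (12). (ii) The eigenvalue computation is replaced by the expansion of a square, in which the factor $\alpha(2/\nu-\alpha)$ appears by itself. See equation (9).

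The ideas behind both changes are classical. Obtaining a fixed point from a geometric series is due to Banach (1922). Solving a constrained quadratic problem by a contraction goes back to Lions and Stampacchia (1967); see Brezis (2011, Theorem 5.6), and Murty (1988, Section 9.2) for complementarity problems. The expansion in (ii) is the linear case of the cocoercivity estimate used by Gabay (1983) and Tseng (1991). Closely related fixed point equations appear in He (1999) and Argyriou et al. (2013). Our contribution is the reduction of the full LSVM theorem to a few elementary lines. We claim no new convergence principle.

Section 2 recalls the problem. Section 3 states and proves the theorem, and Section 4 applies it to nonlinear kernels. Section 5 compares the proof with earlier ones.

A word about notation. Vectors are columns, a prime denotes transposition, $e$ is a vector of ones and $I$ is an identity matrix. Inequalities and maxima of vectors are taken componentwise, and $x_+:=\max\{0,x\}$. The vector norm is Euclidean, and for a matrix $\|B\|:=\max_{\|z\|=1}\|Bz\|$. The only facts that we take from analysis are that this maximum is attained and that $R^m$ is complete.

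## 2. The Linear Support Vector Machine and Its Dual

Let the rows of $A\in R^{m\times n}$ be the data points, and let the diagonal matrix $D$ hold their labels $\pm1$. For $\nu>0$, LSVM finds a separating plane $x'w=\gamma$ from the program

$$\min_{w,\gamma,y}\ \frac{\nu}{2}y'y+\frac12(w'w+\gamma^2)\quad\text{s.t.}\quad D(Aw-e\gamma)+y\ge e. \tag{1}$$

It works with the dual of (1). With

$$H:=D[A\quad -e],\qquad Q:=\frac{I}{\nu}+HH', \tag{2}$$

the dual is

$$\min_{0\le u\in R^m} f(u):=\frac12u'Qu-e'u. \tag{3}$$

The convergence theorem is a statement about (3) alone. Since $x'HH'x=\|H'x\|^2\geq 0$, the matrix in (2) satisfies

$$Q=Q',\qquad x'Qx\ge\frac{\|x\|^2}{\nu}\quad\text{for all }x\in R^m. \tag{4}$$

In particular $Q$ is invertible. Nothing else about $Q$ will be used.

## 3. The LSVM Iteration and Its Convergence

The LSVM iteration is

$$u^{i+1}=Q^{-1}\big(e+((Qu^i-e)-\alpha u^i)_+\big),\qquad i=0,1,\ldots, \tag{5}$$

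with a step that satisfies

$$0<\alpha<\frac{2}{\nu}. \tag{6}$$

Put $z^i:=Qu^i$ and $B:=I-\alpha Q^{-1}$. Because $1+(t-1)_+=\max\{1,t\}$ for every real $t$, the iteration (5) is the same as

$$z^{i+1}=T(z^i),\qquad T(z):=\max\{e,Bz\}. \tag{7}$$

**Theorem 1 (Global Linear Convergence of LSVM)** *Let $\nu>0$, let $Q\in R^{m\times m}$ satisfy (4), as the matrix (2) does, and let $\alpha$ satisfy (6). Then $\rho:=\|I-\alpha Q^{-1}\|<1$, and problem (3) has exactly one solution $\bar u$. For every $u^0\in R^m$ the iterates (5) converge to $\bar u$, and*

$$\|Qu^{i+1}-Q\bar u\|\le\rho\,\|Qu^i-Q\bar u\|,\qquad i=0,1,\ldots. \tag{8}$$

**Proof** For a unit vector $z=Qx$ we have $Bz=z-\alpha x$, so by (4) and (6),

$$1-\|Bz\|^2=2\alpha\,x'Qx-\alpha^2\|x\|^2\ \ge\ \alpha\Big(\frac2\nu-\alpha\Big)\|x\|^2>0. \tag{9}$$

Taking a $z$ at which $\|B\|$ is attained gives $\rho<1$. The scalar inequality $|\max\{1,s\}-\max\{1,t\}|\le|s-t|$, applied to each component, gives

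$$\|T(z)-T(\tilde z)\|\le\|B(z-\tilde z)\|\le\rho\,\|z-\tilde z\|\quad\text{for all }z,\tilde z\in R^m. \tag{10}$$

The steps $\|z^{i+1}-z^i\|\le\rho^i\|z^1-z^0\|$ are therefore summable. So $z^i$ converges to a fixed point of the continuous map $T$, which we write as $Q\bar u$. Thus $u^i\to\bar u$, and (10) with $z=Qu^i$ and $\tilde z=Q\bar u$ is (8).

It remains to identify $\bar u$. Subtracting $Q\bar u$ from both sides of $Q\bar u=\max\{e,\,Q\bar u-\alpha\bar u\}$ leaves

$$0=\max\{e-Q\bar u,\ -\alpha\bar u\}. \tag{11}$$

Hence $\bar u$ and $Q\bar u-e$ are nonnegative, and in each component one of them is zero. In particular $\bar u'(Q\bar u-e)=0$. Expanding $f$ about $\bar u$ now gives, for every $u\ge0$ other than $\bar u$,

$$f(u)-f(\bar u)=u'(Q\bar u-e)+\frac12(u-\bar u)'Q(u-\bar u)>0. \tag{12}$$

So $\bar u$ is the unique solution of (3), whatever $u^0$ was. $\square$

The theorem also justifies stopping when successive iterates are close, a point for which the original paper cites an error bound of Mangasarian and Ren (1994). By (8) and the triangle inequality, $(1-\rho)\|Q(u^i-\bar u)\|\le\|Q(u^{i+1}-u^i)\|$. By (4) and the Cauchy-Schwarz inequality, $\|x\|\le\nu\|Qx\|$. Together these give

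$$\|u^i-\bar u\|\le\frac{\nu\|Q\|}{1-\rho}\,\|u^{i+1}-u^i\|. \tag{13}$$

## 4. Nonlinear Kernels

Let $G:=[A\quad -e]$, and suppose that the $m\times m$ kernel matrix $K=K(G,G')$ is symmetric and positive semidefinite. The kernel version of LSVM applies (5) to problem (3) with

$$Q:=\frac{I}{\nu}+DKD. \tag{14}$$

This matrix is symmetric, and $x'DKDx=(Dx)'K(Dx)\ge0$. So (4) holds, and Theorem 1 applies as stated for every $\alpha$ in the range (6).

## 5. Comparisons with Earlier Proofs

Table 1 sets our argument beside that of Mangasarian and Musicant (2001).

| Task | Original proof | Proof above |
|---|---|---|
| Existence and uniqueness of the solution | Taken as known | Obtained from the limit and (12) |
| Linking the solution to the iteration | Necessity of the KKT conditions, then the equivalence $0\le a\perp b\ge0\iff a=(a-\alpha b)_+$ | The signs in (11), and the expansion (12) |
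| Lipschitz estimate | Projection Theorem | An inequality between two real numbers |
| $\rho<1$ | Eigenvalues of $HH'$, and the spectral formula for the norm of a symmetric matrix | The expansion (9) |

Table 1: What each proof uses.

The third row is a small saving, since (10) is the original estimate checked by components. The first two rows are the main one. The original argument needs the implication from minimizer to fixed point, together with a separate existence theorem. Ours needs only the reverse implication, which is the single line (12), and that line also gives uniqueness. The two printed proofs are of similar length, but ours includes everything that the other prepares beforehand or quotes.

Three general theories offer other routes to the theorem.

*Gradient projection.* The map $T$ is a gradient projection step (Goldstein, 1964, Levitin and Polyak, 1966) for minimizing $\frac12z'Q^{-1}z$ over $z\ge e$. The known bound for that method (see Taylor et al., 2018, Theorem 3.1) gives the factor $\max\{|1-\alpha\mu|,|1-\alpha L|\}$, where $\mu$ and $L$ are the extreme eigenvalues of $Q^{-1}$. Besides proving that bound, one must then identify the factor with $\rho$ and carry the solution over to problem (3).

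*Variational inequalities.* The contraction proof in Brezis (2011, Theorem 5.6) is the closest to ours in plan. It uses projection onto a convex set, and it bounds the two terms of the expanded square by separate constants. Applied to $Q^{-1}$, it yields the range $0<\alpha<2\mu/L^2$. For the matrix (2) with $m>n+1$ we have $L=\nu$ and $\mu=1/\|Q\|$, so this range is shorter than (6) by the factor $\nu\|Q\|$. In (9) both terms are measured by $\|Q^{-1}z\|^2$, and the whole range is kept.

*Proximity operators.* The Picard iteration of Argyriou et al. (2013, Section 2.2), when specialized to the nonnegative orthant, is (7) up to an affine change of variable. Their treatment starts from the minimizer and its subdifferential characterization, and uses proximity operators. None of these is needed above.

## 6. Conclusion

For linear and symmetric positive semidefinite kernels and every step $0<\alpha<2/\nu$, the LSVM convergence theorem follows from the form $z^{i+1}=\max\{e,Bz^i\}$ of the iteration, a geometric series and two expanded squares. The argument keeps the original rate $\|I-\alpha Q^{-1}\|$, and it proves along the way that the dual problem has a unique solution. The analysis of LSVM, like its implementation, can therefore be carried out with no tools from optimization.
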